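# Nearly Optimal On-Line Algorithms for Asymmetric Server Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changing the state of a system often costs more in one direction than in the other. For the $k$-server problem, the known way to handle such asymmetry multiplies the competitive ratio by the cycle offset ratio $\psi$ of the cost matrix. On $n$ points this gives a bound of $O(kn)$. It is shown that the two factors do not multiply beyond $n$, apart from a logarithmic loss for deterministic algorithms.

Specifically, let $2\le k<n$, and let the costs be positive and satisfy the triangle inequality. There is a memoryless randomized algorithm that is $2(n-1)$-competitive against adaptive on-line adversaries. Combined with the recent $O(\log^2k)$ randomized bound for symmetric costs, it yields a deterministic $O(n\log^2k)$-competitive algorithm. For every such $k$ and $n$ there is a system on which no algorithm, deterministic or randomized, has a ratio better than $\Omega(n)$. Among systems with cycle offset ratio at most $\psi$, the worst-case ratio against adaptive on-line adversaries is $\Theta(\min\{n,k\psi\})$, and the worst-case deterministic ratio is the same to within a factor $O(\log^2k)$.

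Additional Key Words and Phrases: Asymmetric costs, competitive analysis, random walks, server problems

## 1. *Introduction*

Costs that differ by direction arise with one-way streets and with changes that are easier to make than to undo. They create a difficulty that symmetric costs do not. A move that is almost free may be very expensive to correct, and an on-line algorithm may be led into many such moves while a clairvoyant one pays almost nothing.

Borodin, Linial, and Saks [2] allowed asymmetric costs in their model of task systems. They measured asymmetry by the *cycle offset ratio* $\psi(d)$, the largest ratio between the length of a closed walk and the length of its reversal. For $N$ states they obtained the competitive ratio $(2N-1)\psi(d)$. They proposed studying restricted sets of tasks, and observed that their theorem applies to the asymmetric $k$-server problem, a restricted task system with $\binom nk$ states. We determine the worst-case ratio of this problem, to within a constant factor for randomized algorithms and a factor $O(\log^2k)$ for deterministic ones.

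A *server system* $(S,d,k)$ consists of a set $S$ of $n$ points, a cost matrix $d$, and $k$ servers that start at distinct points, where $2\le k<n$. Moving a server from $a$ to $b$ costs $d(a,b)$. We always assume that $d(a,a)=0$, that $d(a,b)>0$ for $a\neq b$, and that $d(a,c)\le d(a,b)+d(b,c)$. Then $1\le\psi(d)\le n-1$. A *configuration* is the multiset of server positions. Requests to points arrive one at a time, and each must be covered by a server before the next is revealed. We write $c_0$ for the optimal off-line cost of the request sequence and $D$ for the largest entry of $d$.

A deterministic algorithm is *$w$-competitive* if its cost is at most $wc_0$ plus a constant independent of the requests. For randomized algorithms, expected costs are compared, and there are two standard kinds of adversary [1]. An *oblivious* adversary fixes the requests in advance and pays $c_0$. An *adaptive on-line* adversary sees the past moves of the algorithm, chooses the next request, and serves it at once with its own servers. The algorithm does not see those servers. An algorithm is *memoryless* if the distribution of its move depends only on its configuration and the current request.

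Our main result is that the competitive ratio of every server system is at most nearly linear in the number of points.

**THEOREM 1.1.** *Every server system on $n$ points has*

(a) *a memoryless randomized algorithm that is $2(n-1)$-competitive against adaptive on-line adversaries, and*

(b) *a deterministic algorithm that is $O(n\log^2k)$-competitive.*

Part (a) is proved from first principles. For part (b) we prove the bound $2(n-1)q$, where $q$ is a randomized competitive ratio for a certain *symmetric* system on the same points. We then use the bound $q=O(\log^2k)$ from the preprint [11]. The earlier result of [3] gives $O(n\log n\log^2k)$ instead.

The best previous bounds that we know come from symmetrization. The matrix $d(a,b)+d(b,a)$ is a metric. By closing the path of each server with one more step, we see that a schedule of cost $c$ has cost at most $(1+\psi(d))(c+kD)$ in this metric. The work function algorithm is $(2k-1)$-competitive on every metric [9], and in fact $k$-competitive [5], as conjectured by Manasse, McGeoch, and Sleator [10]. Running it on the symmetrized costs gives

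$$w\le k(1+\psi(d))\le kn. \tag{1.1}$$

In the same way, [11] gives $O(\psi(d)\log^2k)$ against oblivious adversaries. On the negative side, Chrobak, Karloff, Payne, and Vishwanathan [4] showed that no bound in terms of $k$ alone exists, even for $k=2$.

When $k$ is proportional to $n$, the bound (1.1) can be quadratic, while Theorem 1.1 is nearly linear. It turns out that the better of the two is essentially the truth. For $1\le\psi\le n-1$, consider all systems with $k$ servers, at most $n$ points, and $\psi(d)\le\psi$. Let $W_{\rm det}$, $W_{\rm ad}$, and $W_{\rm obl}$ be the suprema of their optimal ratios in the deterministic, adaptive on-line, and oblivious settings. Clearly $W_{\rm obl}\le W_{\rm ad}\le W_{\rm det}$.

**THEOREM 1.2.** *For $2\le k<n$ and $1\le\psi\le n-1$,*

$$\tfrac1{48}\min\{n,k\psi\}\le W_{\rm ad}\le 2\min\{n,k\psi\}$$

*and*

$$\tfrac1{48}\min\{n,k\psi\}\le W_{\rm det}\le O(\min\{n\log^2k,\ k\psi\}).$$

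**THEOREM 1.3.** *In the same range, $W_{\rm obl}\ge\psi/36$. In particular, $W_{\rm obl}=\Theta(n)$ when the asymmetry is unrestricted, that is, when $\psi=n-1$.*

Thus, with unrestricted asymmetry, randomization improves the worst-case ratio by at most a factor $O(\log^2k)$. For symmetric costs it improves the ratio from $k$ to $O(\log^2k)$.

Our method descends from the work of Coppersmith, Doyle, Raghavan, and Snir [6], who associated an electrical network and a random walk with any symmetric cost matrix. Tetali [12] extended their approach to asymmetric matrices that arise as hitting times of Markov chains. Here the network is chosen among *circulations*, which makes it possible to treat an arbitrary cost matrix. The resulting algorithm pays the asymmetric costs, yet it competes with an adversary who pays only a symmetric metric. This lets us apply the derandomization of Ben-David et al. [1] with a randomized algorithm for symmetric costs. Applying it with an algorithm for the original system could lose a second factor of $n$, by Theorem 1.3.

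Section 2 proves the lower bounds of Theorem 1.2. Section 3 constructs the circulation and its metric. The memoryless algorithm is analyzed in Section 4 and made deterministic in Section 5. Section 6 proves Theorem 1.3, and Section 7 discusses the remaining gaps.

## 2. *Ladders and a Lower Bound*

An algorithm is *lazy* if it moves only when the request is uncovered, and then moves a single server to it. Any algorithm can be made lazy by postponing its moves. By the triangle inequality this does not increase its cost, whether or not $d$ is symmetric. An adversary who watches the original algorithm can compute the moves of the lazy version. So it suffices to prove lower bounds for lazy algorithms. Their servers always occupy distinct points.

A *ladder of height $m$* is a space containing disjoint layers $L_1,\dots,L_m$, and possibly a set $Z$ of further points. For distinct points $a$ and $b$,

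$$d(a,b)=\begin{cases}1/m&\text{if } a\in L_i,\ b\in L_j,\text{ and } i<j,\\ 1&\text{otherwise.}\end{cases}$$

Two consecutive cheap moves compose to a cheap move, so the triangle inequality holds. Also $\psi(d)\le m$.

The adversary repeatedly uses the following maneuver, a form of the cat-and-mouse game of [6]. Suppose that it occupies the same set $X$ as the algorithm. Let $r\notin X$, and let $C\subseteq X$ be nonempty. The adversary picks $z\in C$ uniformly at random and moves its server from $z$ to $r$. It then keeps requesting the one point of $X\cup\{r\}$ that the algorithm leaves uncovered, and stops as soon as that point is $z$. These requests cost the adversary nothing. If the maneuver ends, the two configurations agree again. If it does not, the algorithm's cost is infinite.

**LEMMA 2.1.** *Suppose that every move to a point of $C$ from another point of $X\cup\{r\}$ costs $1$. Then the expected cost of the maneuver to a lazy algorithm is at least $(|C|-1)/2$.*

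PROOF. Fix the random choices of the algorithm, and consider the sequence of uncovered points that would result if the adversary never stopped. This sequence does not depend on $z$. If some point of $C$ never occurs in it, the expected cost is infinite. Otherwise, order $C$ by first occurrence. When $z$ is the $j$th point, the algorithm must move to each of the previous $j-1$ points, at cost $1$ each. Now average over $j$. □

**THEOREM 2.2.** *On the ladder with $m\ge2$ layers of $k$ points each, no algorithm has a ratio below $(m-1)(k-1)/8$ against adaptive on-line adversaries.*

PROOF. A round begins with both players on $L_1$. For $i=1,\dots,m-1$, the adversary transfers its servers from $L_i$ to $L_{i+1}$ by $k$ maneuvers. In each of them, $r$ is an unoccupied point of $L_{i+1}$ and $C=X\cap L_i$. No server is in a layer below $L_i$, so Lemma 2.1 applies. The algorithm's expected cost for one layer is at least

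$$\sum_{c=1}^k\frac{c-1}2=\frac{k(k-1)}4.$$

To finish the round, the adversary returns all its servers to $L_1$ and requests uncovered points of $L_1$ until none is left.

A round costs the adversary at most $k(m-1)/m+k<2k$. It costs the algorithm at least $(m-1)k(k-1)/4$ in expectation. Play a large fixed number of rounds. To obtain an adversary that makes a bounded number of requests, stop after $T$ requests. By monotone convergence, for large $T$ the algorithm's expected cost is at least the total just computed, minus $1$. Letting the number of rounds grow proves the theorem. □

To deduce the lower bounds of Theorem 1.2, let $m=\min\{\lfloor n/k\rfloor,\lfloor\psi\rfloor\}$, so that $\min\{n,k\psi\}\le k(m+1)$. If $m\ge2$, Theorem 2.2 gives

$$W_{\rm ad}\ge\frac{(m-1)(k-1)}8\ge\frac{k(m+1)}{48}.$$

If $m=1$, take $k+1$ points at mutual distance $1$ and repeat the maneuver with $C=X$. Each repetition costs the adversary $1$. Hence $W_{\rm ad}\ge(k-1)/2\ge k(m+1)/8$.

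## 3. *Circulations and a Symmetric Metric*

A *circulation* assigns a number $f(a,b)\ge0$ to each ordered pair of distinct points, so that for every $v$,

$$\sum_af(a,v)=\sum_bf(v,b).$$

Let $e_a$ be the unit vector of the point $a$, and put $e_{ab}=e_a-e_b$. Let $U\subset\mathbf R^S$ be the $(n-1)$-dimensional space of vectors with coordinate sum zero. We regard

$$M_f=\sum_{a\ne b}f(a,b)\,e_{ab}e_{ab}^{\mathsf T}$$

as an operator on $U$. It is positive definite exactly when the support of $f$ is connected. For a circulation, the support is then strongly connected. In that case define

$$R(a,b)=e_{ab}^{\mathsf T}M_f^{-1}e_{ab}.$$

This is the effective resistance between $a$ and $b$ in the undirected network with conductances $f(a,b)+f(b,a)$. Effective resistance is well known to be a metric [8]. The Cauchy–Schwarz inequality gives, for every function $u$ on $S$,

$$(u(a)-u(b))^2\le R(a,b)\sum_{z\ne v}f(z,v)(u(z)-u(v))^2. \tag{3.1}$$

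We need a circulation that is cheap and whose resistances are small. As in the symmetric case [6], one is found by solving an extremal problem.

**LEMMA 3.1.** *There is a circulation $f$ with connected support such that*

$$\sum_{a\ne b}f(a,b)\,d(a,b)=n-1, \tag{3.2}$$

*and such that the $R$-length of every closed walk is at most its $d$-length.*

PROOF. Among circulations with connected support, maximize

$$F(f)=\ln\det M_f-\sum_{a\ne b}f(a,b)\,d(a,b).$$

Such circulations exist, for example $f\equiv1$. Writing $|f|$ for the sum of the entries of $f$, we have $\det M_f\le(\operatorname{tr}M_f)^{n-1}=(2|f|)^{n-1}$. All costs are positive, so $F\to-\infty$ as $|f|\to\infty$. Also $F\to-\infty$ as $\det M_f\to0$. Hence the maximum is attained, say at $f$.

For any circulation $g$, the derivative of $F(f+tg)$ at $t=0$ is

$$\operatorname{tr}(M_f^{-1}M_g)-\sum_{a\ne b} g(a,b)d(a,b)=\sum_{a\ne b}g(a,b)\bigl(R(a,b)-d(a,b)\bigr).$$

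Since $f+tg$ is feasible for $t\ge0$, this derivative is at most zero. Letting $g$ count the steps of a closed walk proves the second claim.

For $g=f$, small negative values of $t$ are also feasible, so the derivative vanishes. The left side of (3.2) therefore equals $\operatorname{tr}(M_f^{-1}M_f)=n-1$. □

From now on, $f$ and $R$ are those of Lemma 3.1. A single move may be much longer in $R$ than in $d$, but this cannot happen over a whole schedule.

**COROLLARY 3.2.** *A schedule of $d$-cost $c$ has $R$-cost at most $c+kD$.*

PROOF. Close the path of each server by one step of $d$-length at most $D$, and apply Lemma 3.1. □

## 4. *A Memoryless Algorithm with Competitive Ratio $2(n-1)$*

Put $\mu(v)=\sum_af(a,v)>0$. The *backward walk* is the Markov chain that steps from $v$ to $a$ with probability $f(a,v)/\mu(v)$. We charge $d(a,v)$ for this step, which is the cost of bringing a server from $a$ to $v$. The chain is irreducible. Since $f$ is a circulation, $\mu$ is a stationary measure for it.

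The algorithm $A_f$ is as follows. When a request $r$ is not in the current configuration $X$, run the backward walk from $r$ until it first reaches a point $x\in X$. Then move the server at $x$ directly to $r$. By the triangle inequality, $d(x,r)$ is at most the amount charged to the walk.

**THEOREM 4.1.** *Against any adaptive on-line adversary, the expected $d$-cost of $A_f$ is at most $2(n-1)$ times the expected $R$-cost of the adversary.*

PROOF. Let $H(a,b)$ be the expected charge of the backward walk from $a$ until it first reaches $b$, with $H(a,a)=0$. The first visit to $c$ comes no later than the first visit to $c$ after a visit to $b$. Hence

$$H(a,c)\le H(a,b)+H(b,c). \tag{4.1}$$

For configurations $X=\{x_1,\dots,x_k\}$ and $Y=\{y_1,\dots,y_k\}$, define

$$\Psi(X,Y)=\min_\pi\sum_{i=1}^kH(y_i,x_{\pi(i)}),$$

where $\pi$ ranges over all permutations. The argument rests on three lemmas.

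**LEMMA 4.2.** *For all points $a$ and $b$, $\;H(a,b)+H(b,a)\le2(n-1)R(a,b)$.*

**LEMMA 4.3.** *If $Y'$ is obtained from $Y$ by moving one server from $a$ to $b$, then*

$$\Psi(X,Y')\le\Psi(X,Y)+2(n-1)R(a,b).$$

**LEMMA 4.4.** *Suppose that $r\in Y$ and $r\notin X$. Let $x$ be the first point of $X$ reached by the backward walk from $r$. Then*

$$\mathbf E\bigl[d(x,r)+\Psi(X-x+r,\,Y)\bigr]\le\Psi(X,Y).$$

To obtain the theorem, let $X$ and $Y$ be the configurations of the algorithm and the adversary. Initially $\Psi=0$, and always $\Psi\ge0$. At each request the adversary moves first. By Lemma 4.3, this raises $\Psi$ by at most $2(n-1)$ times the $R$-cost of its moves. The algorithm then moves if necessary. By Lemma 4.4, conditioned on the past, its expected cost is at most the expected decrease of $\Psi$. Summing over the requests gives the theorem.

We now prove the three lemmas. The first is a weighted form of a known principle: a Markov chain commutes between two states at least as fast as its symmetrization does (see [7]).

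PROOF OF LEMMA 4.2. Let $a\neq b$. Start the walk at $a$ and cut it into excursions at its returns to $a$. Because $\mu$ is stationary, the expected number of steps taken from $v$ during one excursion is $\mu(v)/\mu(a)$. By (3.2), the expected charge of an excursion is

$$\sum_v\frac{\mu(v)}{\mu(a)}\sum_{z\ne v}\frac{f(z,v)}{\mu(v)}\,d(z,v)=\frac{n-1}{\mu(a)}.$$

Let $\gamma$ be the probability that an excursion visits $b$. The trip from $a$ to $b$ and back ends with the first excursion that does so. The excursions are independent and identically distributed, so Wald's identity gives

$$H(a,b)+H(b,a)=\frac{n-1}{\mu(a)\gamma}. \tag{4.2}$$

Let $u(v)$ be the probability that the walk from $v$ reaches $a$ before $b$. Thus $u(a)=1$ and $u(b)=0$. The sum $\sum_zf(z,v)(u(v)-u(z))$ vanishes for $v\notin\{a,b\}$, and it equals $\mu(a)\gamma$ for $v=a$. Multiply it by $u(v)$ and sum over $v$ to obtain

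$$
\begin{aligned}
\mu(a)\gamma&=\sum_{z\ne v}f(z,v)\,u(v)\bigl(u(v)-u(z)\bigr)\\
&=\frac12\sum_{z\ne v}f(z,v)\bigl(u(v)-u(z)\bigr)^2+\frac12\sum_{z\ne v}f(z,v)\bigl(u(v)^2-u(z)^2\bigr).
\end{aligned}
$$

The last sum is zero because $f$ is a circulation. By (3.1), it follows that $\mu(a)\gamma\ge1/(2R(a,b))$. Substitute this in (4.2). □

PROOF OF LEMMA 4.3. Keep the matching that attains $\Psi(X,Y)$. One term changes, from $H(a,x)$ to $H(b,x)$ for some $x\in X$. By (4.1) the increase is at most $H(b,a)$. Now apply Lemma 4.2. □

PROOF OF LEMMA 4.4. Number the servers so that $\Psi(X,Y)=\sum_iH(y_i,x_i)$ and $y_1=r$. The walk from $r$ reaches $X$ no later than it reaches $x_1$. Its charge up to that moment is at least $d(x,r)$. The strong Markov property therefore gives

$$H(r,x_1)\ge\mathbf E\bigl[d(x,r)+H(x,x_1)\bigr]. \tag{4.3}$$

Suppose that $x=x_j$. After the move, match $y_1$ with the server now at $r$, at no cost. If $j\ne1$, also match $y_j$ with $x_1$. By (4.1), this pair costs at most $H(y_j,x_j)+H(x_j,x_1)$. Leave the other pairs unchanged. Whether or not $j=1$,

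$$\Psi(X-x+r,\,Y)\le\Psi(X,Y)-H(r,x_1)+H(x,x_1).$$

Add $d(x,r)$ to both sides, take expectations, and use (4.3). □

Theorem 4.1 and Corollary 3.2 prove Theorem 1.1(a), with additive constant $2(n-1)kD$.

## 5. *A Deterministic Algorithm*

The distribution of the point $x$ in Lemma 4.4 does not depend on $Y$. So the lemma can be averaged over any distribution of configurations that contain the request, and some choice of $x$ does at least as well as the average. Following the potential function method of [1], we let a second on-line algorithm supply this distribution. By Lemma 4.3, we pay for the movement of the second algorithm only in the symmetric metric $R$.

**THEOREM 5.1.** *Suppose that the symmetric system $(S,R,k)$ has a randomized algorithm $B$ that is $q$-competitive against oblivious adversaries. Then $(S,d,k)$ has a deterministic $2(n-1)q$-competitive algorithm.*

PROOF. Start $B$ at our initial configuration $X_0$. Let $Y_t$ be its random configuration after the requests $r_1,\dots,r_t$. The distribution of $Y_t$ is determined by these requests, and $r_t\in Y_t$ always holds.

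Our algorithm does not move if $r_t\in X_{t-1}$. Otherwise it moves to $r_t$ a server $x\in X_{t-1}$ that minimizes

$$d(x,r_t)+\mathbf E\,\Psi(X_{t-1}-x+r_t,\,Y_t).$$

Ties are broken in a fixed order. The expectation is over the random choices of $B$, so the rule is deterministic and on-line.

Fix a request sequence. Let $a_t$ be our cost at time $t$, and let $b_t$ be the expected $R$-cost of $B$ at time $t$. Then

$$a_t+\mathbf E\,\Psi(X_t,Y_t)\le\mathbf E\,\Psi(X_{t-1},Y_t)\le\mathbf E\,\Psi(X_{t-1},Y_{t-1})+2(n-1)b_t.$$

The first inequality is trivial if we do not move, and otherwise follows by averaging Lemma 4.4 over $Y_t$. The second follows from Lemma 4.3. Summing over $t$ gives $\sum_t a_t\le2(n-1)\sum_t b_t$.

By Corollary 3.2, the optimal $R$-cost of the sequence is at most $c_0+kD$. If $K$ is the additive constant of $B$, we conclude that

$$\sum_ta_t\le2(n-1)\bigl(q(c_0+kD)+K\bigr).\qquad\square$$

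Two results on symmetric costs can be used for $B$. Both hold against oblivious adversaries.

(1) Every $n$-point metric space has a randomized $k$-server algorithm with ratio $O(\log n\log^2k)$ [3].

(2) Every metric space has a randomized $k$-server algorithm with ratio $O(\log^2(k+1))$ [11].

The second gives Theorem 1.1(b). The upper bounds of Theorem 1.2 follow from Theorem 1.1 and (1.1), since $k(1+\psi)\le2k\psi$.

## 6. *Oblivious Adversaries*

The adversary of Section 2 has to know which point the algorithm leaves uncovered. We now show that, on ladders with two points per layer, a random guess is enough.

PROOF OF THEOREM 1.3. Let $m=\min\{\lfloor\psi\rfloor,\lfloor(n+3)/4\rfloor\}$, so that $m\ge\psi/4$. We show that $W_{\rm obl}\ge(m-1)/8$ when $m\ge2$. Since $W_{\rm obl}\ge1$ always, this gives $W_{\rm obl}\ge m/9\ge\psi/36$.

We use a ladder of height $m$ with layers $L_i=\{a_i,b_i\}$. By Yao's principle [13], it suffices to give a distribution on request sequences that is expensive for every deterministic lazy algorithm.

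A *demand* for a set $Q$ consists of $m$ passes, each of which requests all the points of $Q$. Every move costs at least $1/m$. If a lazy algorithm pays less than $1$ for a demand, it makes no move during some pass. It therefore covers $Q$ at the end of the demand.

The numbers $n-k+2$ and $k+1$ sum to $n+3$, so at least one of them is at least $2m$.

*Case 1:* $n-k+2\ge2m$. Let $Z$ have $k-2$ points. The ladder then has at most $n$ points. A round consists of stages $i=1,\dots,m-1$. In stage $i$, demand $Z\cup L_i$, then request $a_{i+1}$, and then request a uniformly random point $u\in L_i$.

Suppose that the algorithm has paid less than $1$ in this stage when $u$ is drawn. Then it occupied $Z\cup L_i$ after the demand, and it served $a_{i+1}$ from $L_i$. With probability $1/2$, the point it vacated is $u$. Every available move to $u$ then costs $1$. So each stage has expected cost at least $1/2$.

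An off-line schedule serves $a_{i+1}$ from the point of $L_i$ other than $u$. After the stage, it moves the server at $u$ to $b_{i+1}$. At the end of the round, it returns both servers to $L_1$. Its cost per round is $2(m-1)/m+2<4$. The ratio is therefore at least $(m-1)/8$.

*Case 2:* $k+1\ge2m$. Choose $Z$ so that the ladder $S$ has exactly $k+1$ points. A lazy algorithm leaves exactly one point uncovered, and a cheap move takes this point to a strictly lower layer. A round consists of stages $i=m,m-1,\dots,1$. In stage $i$, demand $S\setminus L_i$, then choose $u\in L_i$ uniformly at random and demand $S\setminus\{u\}$.

If the first demand costs less than $1$, the uncovered point lies in $L_i$ when that demand ends. With probability $1/2$ it is not $u$. In that case cheap moves cannot bring it to $u$, and the second demand costs at least $1$. Again each stage has expected cost at least $1/2$.

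An off-line schedule uncovers $u$ at the start of each stage. This costs at most $1$ in the first stage of a round and $1/m$ in each of the others. The ratio is therefore at least $m/4$.

In both cases, repeating independent rounds makes the additive constant negligible. □

## 7. *Conclusion*

The cycle offset ratio of [2] is the right measure of the cost of asymmetry for server problems, as long as there are enough points. If $k\psi\le n$, the worst-case deterministic ratio is $\Theta(k\psi)$, and symmetrization is optimal to within a constant factor. Beyond this range, further asymmetry does little harm. The worst-case ratio stays at $\Theta(n)$ against adaptive on-line adversaries, and it lies between $\Omega(n)$ and $O(n\log^2k)$ for deterministic algorithms.

We have not closed the last gap. Theorem 5.1 cannot close it, because a randomized algorithm has ratio $\Omega(\log k)$ even on a uniform metric. The loss resembles the difference between visiting $k$ points in turn and visiting them by random sampling. A deterministic bound of $O(n)$ for all $k$ would seem to require replacing the backward walk by a systematic tour that many vacant points can follow at once. For oblivious adversaries and intermediate values of $\psi$, a gap also remains between $\Omega(\psi)$ and $O(\min\{n,\psi\log^2k\})$.

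Lemmas 3.1 and 4.2 make no mention of servers. They attach to any cost matrix a symmetric metric that is no longer than the true costs on closed walks, together with a random walk whose commuting costs are at most $2(n-1)$ times that metric. It would be interesting to know which other asymmetric task systems with restricted tasks can be reduced to symmetric ones in this way.
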